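# A QUASI-POLYNOMIAL LINEAR PROGRAM THAT IMPLIES ALL VALID INEQUALITIES WITH POLYNOMIALLY BOUNDED INTEGER COEFFICIENTS FOR A GUB CONSTRAINED KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a knapsack polytope with $n$ binary variables, one knapsack constraint having arbitrary integer weights, and disjoint GUB (Generalized Upper Bound) constraints. For each positive integer $C$, an explicit extended linear relaxation of size $2^{O(\log^{10}(2nC))}$ is constructed that implies every valid inequality having integer coefficients of absolute value at most $C$. The inequalities are implied exactly, and the size does not depend on the weights. In particular, one linear program of quasi-polynomial size implies all the facets generated by the sequential lifting procedure of Sherali and Lee, over all minimal GUB covers and all lifting orders. It also follows that a GUB constrained knapsack polytope described by inequalities with polynomially bounded integer coefficients has an extended formulation of quasi-polynomial size. The main result fails for two knapsack constraints.

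**Key words.** GUB knapsack polytope, lifted cover inequalities, extended formulations, disjunctive programming, facets

**AMS subject classifications.** 90C10, 90C27, 90C57

## 1. Introduction.

Let the index set $N=\{1,\dots,n\}$ be partitioned into nonempty GUB sets $N_i$, $i\in M=\{1,\dots,m\}$, and consider the problem

$$\text{(GKP)}\qquad \text{minimize}\ \{cx: x\in X\},\qquad X\equiv\Big\{x\in\{0,1\}^n:\ \sum_{j\in N}a_jx_j\ge b,\ \ \sum_{j\in N_i}x_j\le 1\ \ \forall\, i\in M\Big\}.$$

The weights $a_j$ and the demand $b$ are integers of any sign and size, so that both the covering and the packing forms are included. We assume that $X\neq\emptyset$ and write GUBKP $\equiv\operatorname{conv}(X)$. Singleton GUB sets give the ordinary knapsack polytope.

Valid inequalities for such polytopes have been a basic tool of 0-1 programming since the work of Crowder, Johnson, and Padberg [8]. Many of the classical families have small coefficients even when the weights are enormous. Examples are the sequentially lifted minimal cover inequalities studied by Balas and Zemel [2] and Zemel [20], and the GUB cover inequalities of Wolsey [18]. Sherali and Lee [17] lift a minimal GUB cover inequality one GUB set at a time, and obtain in $O(nm)$ steps a facet with integer coefficients of absolute value at most $m$. They also characterize all simultaneous liftings of a given cover by means of the reformulation–linearization technique (RLT) of Sherali and Adams [16]. Each sequential lifting is thus easy to compute. However, there are exponentially many covers and lifting orders, and the RLT representation has a variable for every feasible solution. We ask whether one small linear program can have the strength of all these inequalities together.

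Call an inequality $cx\ge c_0$ *$C$-bounded* if $c\in\mathbb Z^n$ and $|c_j|\le C$ for all $j\in N$. Our main result is the following.

**THEOREM 1.1.** *For every $X$ as above and every integer $C\ge1$, there is a linear system with $2^{O(\log^{10}(2nC))}$ variables and constraints whose projection $Q_C$ onto the $x$-space satisfies the following.*

(i) *GUBKP $\subseteq Q_C$.*

(ii) *Every $C$-bounded inequality that is valid for GUBKP is valid for $Q_C$.*

*The system has coefficients in $\{0,\pm1\}$. It can be constructed in time $2^{O(\log^{10}(2nC))}$ plus a polynomial in the encoding length of $(a,b)$.*

Dynamic programming does not give this result. The recursion over weights yields a formulation whose size grows with the weights, and the recursion over costs yields a different network for each $c$. Nor does it suffice that small objectives can be optimized efficiently. The matching polytope is tractable and has a description with coefficients $0,\pm1$, yet its extended formulations have exponential size (Rothvoss [15]). Some bound on the coefficients is also needed, since knapsack polytopes can require extended formulations of size $2^{\Omega(\sqrt n)}$ (Pokutta and Van Vyve [14]), and indeed $2^{\Omega(n)}$ [21].

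The closest earlier results concern the ordinary knapsack polytope. Bazzi et al. [3] use the monotone circuits of Beimel and Weinreb [4] to obtain a system of size $n^{O(\log n)}$ that implies all unlifted cover inequalities. They also obtain a quasi-polynomial relaxation with integrality gap $2+\varepsilon$. The procedure of Fiorini, Huynh, and Weltge [11], applied to the same circuits, captures the valid inequalities with nonnegative integer coefficients and right-hand side at most $k$ in size $n^{O(k\log n)}$. The recent formulations of Eisenbrand et al. [9] for packing problems are likewise exponential in the right-hand side. For a lifted cover inequality, however, the right-hand side can grow linearly with $m$. Bienstock et al. [6] separate inequalities with constant-size coefficients up to an additive error. Theorem 1.1 has no such error, permits GUB constraints, and remains quasi-polynomial when $C$ is quasi-polynomial in $n$. It is a structural result. We have not tried to optimize the exponent, and we do not determine whether polynomial size suffices.

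In §2, we define the relaxation. It is a nested disjunction on linear functions with small values, drawn from a catalog that depends on the weights but not on the inequality. In §3, we prove an exchange property for selections that are too cheap to be feasible. In §4, we use this property to determine the weight of such a selection, on most of the GUB sets, from a few catalog functions. Section 5 completes the proof of Theorem 1.1. Lifted facets are treated in §6, and the ordinary knapsack polytope in §7.

## 2. A relaxation defined by measurements.

Add to each $N_i$ a dummy item of zero weight and zero cost, and call the resulting set *group* $i$. A *selection* $y=(y_1,\dots,y_m)$ chooses one item $y_i$ from each group. Its incidence vector on $N$ is denoted by $\chi(y)$. For a function $f$ on the items and for $T\subseteq M$, put

$$f(y,T)=\sum_{i\in T}f(y_i),\qquad f(y)=f(y,M).$$

We regard $a$ and $c$ as such functions. The *deficit* of $y$ is $d(y)=b-a(y)$, so that $y$ is feasible if and only if $d(y)\le0$.

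Given $w\in\mathbb Q^k$ and a positive integer $R$, the algorithm of Frank and Tardos [13] finds in polynomial time a vector $\bar w\in\mathbb Z^k$ with $\|\bar w\|_\infty\le 2^{4k^3}R^{k(k+2)}$, such that $wz$ and $\bar wz$ have the same sign for all integer $z$ with $\|z\|_1<R$. Applying it to $(a,b)$ with $R=n+2$ leaves $X$ unchanged. Hence we may assume that

$$A\equiv 1+|b|+\sum_{j\in N}|a_j|\le 2^{O(n^3)}.$$

Let $s$ be the largest integer with $2^s\le 2Cs+1$, and define

$$\lambda=\log_2(2nC),\qquad B=4(s+2)(n+1)^2,\qquad q=B^5.\tag{1}$$

Let $L$ be the least integer with $B^{L-1}>A$. Then $s$, $\log q$, and $\log L$ are all $O(\lambda)$.

The *catalog* consists of three kinds of integer functions on the items.

*The index function* numbers the items in each group by $0,1,2,\dots$.

*The digit functions* are $g_h(j)=\lfloor B^{4-h}a_j\rfloor$, for $1\le h\le L+1$. Read modulo $q$, such a function records five consecutive base-$B$ digits of the weight. Working with the weights a few digits at a time is familiar from threshold circuits [4].

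*The rank functions* are defined as follows. Take a list $\omega_1,\dots,\omega_\nu$, $0\le\nu\le s$, in which each term is the difference of the weights of two items. For a positive integer $k$, put

$$\Omega_k=\Big\{\sum_{u=1}^{\nu}z_u\omega_u:\ z_u\in\mathbb Z,\ |z_u|\le k\Big\}.$$

Take also an integer $e$ with $1\le e\le L$. Join two items $j,j'$ of the same group if $a_j-a_{j'}$ is within distance $(s+2)B^{e-1}$ of $\Omega_1$, and choose a rooted spanning tree in each component by some fixed rule. Set $\psi=0$ at the roots. If $j$ is a child of $j'$, set $\psi(j)=\psi(j')+\omega$, where $\omega$ is the least element of $\Omega_1$ within the stated distance of $a_j-a_{j'}$. The *residual weight* is $\varphi=a-\psi$. A path in a tree has at most $n$ edges. Hence, for $j$ and $j'$ in the same tree,

$$\psi(j)-\psi(j')\in\Omega_n,\qquad |\varphi(j)-\varphi(j')|\le n(s+2)B^{e-1}.\tag{2}$$

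A *gap* of a group is an interval between two consecutive values of $\varphi$ on that group. For $1\le h\le L$, let $r_h(j)$ be the number of gaps of the group of $j$ that have length at least $B^h$ and lie below $\varphi(j)$. The catalog contains $r_h$ for every choice of the list, of $e$, and of $h$. There are at most $n$ gaps altogether, so $0\le r_h(y,T)\le n<q$.

A *measurement* is a pair $\mu=(f,I)$, where $f$ is in the catalog and $I\subseteq M$ is an interval of consecutive indices. Its *outcome* on $y$ is $f(y,I)$ modulo $q$. There are $2^{O(\lambda^2)}$ measurements.

The *class* of a feasible selection $y$ is $\sigma=\lfloor\log_2(a(y)-b+1)\rfloor$. It satisfies $0\le\sigma\le\log_2A$, and

$$a(y)\in J_\sigma\equiv[\,b+2^\sigma-1,\ b+2^{\sigma+1}\,].$$

An outcome of $(g_h,M)$ is *admissible* for $\sigma$ if it is congruent modulo $q$ to an integer within distance $m$ of the interval $B^{4-h}J_\sigma$. All outcomes of all other measurements are admissible. A feasible selection produces only outcomes that are admissible for its class.

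A *record* $\rho$ consists of an integer $\sigma\in[0,\log_2A]$, called its class, and a sequence of measurements with admissible outcomes. Its *length* is the number of measurements. Its *cell* $Z(\rho)$ is the set of all selections, feasible or not, that produce these outcomes.

Given a positive integer $D$, introduce a vector $(x^\rho,z^\rho)\in\mathbb R^{n+1}$ for each record of length at most $D$, and impose the constraints

$$(x,1)=\sum_{\rho\text{ of length }0}(x^\rho,z^\rho),\tag{3}$$

$$(x^\rho,z^\rho)=\sum_{v\text{ admissible}}(x^{(\rho,\mu,v)},z^{(\rho,\mu,v)})\qquad\forall\,\rho\text{ of length}<D,\ \ \forall\,\mu,\tag{4}$$

$$(x^\rho,z^\rho)\in\operatorname{cone}\{(\chi(y),1):y\in Z(\rho)\}\qquad\forall\,\rho\text{ of length }D.\tag{5}$$

Here $(\rho,\mu,v)$ extends $\rho$ by the measurement $\mu$ with outcome $v$, and the cone of the empty set is $\{0\}$. Let $Q$ be the projection of (3)–(5) onto the $x$-space. The system iterates the disjunctive construction of Balas [1]. Its use below follows Yannakakis's [19] derivation of extended formulations from communication protocols.

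**PROPOSITION 2.1.** *We have GUBKP $\subseteq Q$. Moreover,* (3)–(5) *can be written as a linear system with coefficients in $\{0,\pm1\}$, whose size and construction time are $2^{O(D\lambda^2)}$.*

*Proof.* Given a feasible selection $y$, put $(x^\rho,z^\rho)=(\chi(y),1)$ if $\rho$ has the class of $y$ and $y\in Z(\rho)$, and put $(x^\rho,z^\rho)=0$ otherwise. This satisfies (3)–(5) with $x=\chi(y)$.

To express (5), form a network with nodes $(i,u)$, where $0\le i\le m$ and $u\in\mathbb Z_q^D$. Each item $j$ of group $i$ labels an arc from $(i-1,u)$ to $(i,u+u^j)$. The component of $u^j$ for a measurement $(f,I)$ of $\rho$ is $f(j)$ if $i\in I$, and is zero otherwise. If $v$ is the vector of outcomes in $\rho$, then the paths from $(0,0)$ to $(m,v)$ correspond to the members of $Z(\rho)$. By flow decomposition, (5) holds if and only if there is a flow of value $z^\rho$ between these nodes whose total on the arcs labeled $j$ is $x_j^\rho$, for each $j\in N$. Each network has at most $2nq^D$ arcs, and there are $2^{O(D\lambda^2)}$ records. The catalog can be computed by enumeration in time $2^{O(\lambda^2)}$. □

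We say that $cx\ge c_0$ has a *certificate of depth $D$* if there is a rule that chooses the next measurement from the current record, with the following property. For every class and all admissible outcomes, the rule stops after at most $D$ measurements at a record whose cell contains no selection of cost less than $c_0$. The rule may depend on $(c,c_0)$ and need not be efficient.

**PROPOSITION 2.2.** *An inequality that has a certificate of depth $D$ is valid for $Q$.*

*Proof.* By (4) and downward induction on the length, the inclusion in (5) holds for every record. Hence $cx^\rho\ge c_0z^\rho$ at each record where the rule stops. Equation (4), for the measurement chosen by the rule, carries this inequality back to the records of length zero. Now apply (3). □

We will also need the following property of the digit functions.

**PROPOSITION 2.3.** *If $g_h(y,T)\equiv g_h(y',T)\pmod q$ and $|a(y,T)-a(y',T)|\le2(n+1)B^h$, then $|a(y,T)-a(y',T)|\le mB^{h-4}$.*

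*Proof.* The integer $g_h(y,T)-g_h(y',T)$ is within $m$ of $B^{4-h}(a(y,T)-a(y',T))$. Its absolute value is at most $2(n+1)B^4+m<q$, and so it is zero. □

## 3. Exchanges among cheap selections.

In §§3–5, we fix a valid $C$-bounded inequality $cx\ge c_0$. We may take $c_0=\min\{cx:x\in X\}$, which is an integer. Validity will be used only in the following form:

$$c(y)<c_0\ \Longrightarrow\ d(y)\ge1,\qquad\text{for every selection }y.\tag{6}$$

Suppose that $M$ is partitioned into intervals, called *blocks*. A record *respects* the partition if, for each of its measurements $(f,I)$, the interval $I$ is a union of blocks and $f$ has also been measured on each of these blocks. Suppose that this holds, that $y$ and $y'$ are in the cell, and that $T$ is a union of blocks. Then the selection that follows $y'$ on $T$ and $y$ elsewhere is also in the cell.

Throughout this section and the next, $Z$ is the cell of such a record, and $\kappa$ and $t\ge0$ are integers such that

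$$c(y)\ge\kappa\quad\forall\,y\in Z,\qquad \kappa+(s+2)t<c_0.\tag{7}$$

We assume that the set of *cheap* selections

$$Y=\{y\in Z:\ c(y)\le\kappa+t\}$$

is nonempty, and we let $y^*$ be a member of $Y$ with the least deficit. By (6), all deficits in $Y$ are positive.

**PROPOSITION 3.1.** *If $y,y'\in Y$ and $T$ is a union of blocks, then*

$$|c(y',T)-c(y,T)|\le t\qquad\text{and}\qquad a(y',T)-a(y,T)<d(y).$$

*In particular, $|a(y,T)-a(y^*,T)|<d(y)$.*

*Proof.* Let $y''$ follow $y'$ on $T$ and $y$ elsewhere. Since $y''\in Z$, we have $c(y'')\ge\kappa\ge c(y)-t$. This and the symmetric argument give the first assertion. Consequently, $c(y'')\le\kappa+2t<c_0$. By (6), $a(y'')<b$, which is the second assertion. The last one follows because $d(y^*)\le d(y)$. □

The next result is the main step. It shows that, outside a few parts of $M$, no item of a cheap selection is much heavier than the corresponding item of $y^*$, once a signed sum of a few fixed weight differences has been subtracted. The count of subset sums in the proof is a standard pigeonhole argument, used in integer programming by Eisenbrand and Shmonin [10].

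**PROPOSITION 3.2.** *Consider a family of pairwise disjoint subsets of $M$, called parts, each of which is a union of blocks. We can reserve $\nu\le s$ of the parts, and choose weight differences $\omega_1,\dots,\omega_\nu$ and integers*

$$d(y^*)=\tau_0\le\tau_1\le\dots\le\tau_\nu\le A,$$

*so that the following holds. For each $y\in Y$ and each $i$ in an unreserved part, there is an $\omega\in\Omega_1$ such that*

$$-(s+2)\,d(y)\ \le\ a(y_i)-a(y_i^*)-\omega\ \le\ (s+2)\,\tau(y),\tag{8}$$

*where $\tau(y)$ is the largest $\tau_u$ that does not exceed $d(y)$.*

*Proof.* We proceed greedily. Suppose that $\gamma_1,\dots,\gamma_{u-1}$ have been defined. Call $(y,i)$ a *candidate* at step $u$ if $y\in Y$, the index $i$ lies in a part that is not yet reserved, and $c(y_i)-c(y_i^*)$ is not a combination of $\gamma_1,\dots,\gamma_{u-1}$ with coefficients in $\{0,\pm1\}$. If there is no candidate, stop. Otherwise, take a candidate $(y^u,i_u)$ of least deficit, reserve the part $P_u$ that contains $i_u$, and put

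$$\gamma_u=c(y^u_{i_u})-c(y^*_{i_u}),\qquad \omega_u=a(y^u_{i_u})-a(y^*_{i_u}),\qquad \tau_u=d(y^u).$$

The set of candidates shrinks at each step, so the $\tau_u$ are nondecreasing. The subset sums of $\gamma_1,\dots,\gamma_\nu$ are distinct, since an equality would express some $\gamma_u$ as a signed sum of earlier terms. They lie in an interval of length at most $2C\nu$. Hence $2^\nu\le2C\nu+1$, and so $\nu\le s$.

Now let $y\in Y$, let $i$ lie in an unreserved part $P$, and put

$$\gamma=c(y_i)-c(y_i^*),\qquad \Delta=a(y_i)-a(y_i^*).$$

Let $u$ be the largest index with $\tau_u\le d(y)$. The pair $(y,i)$ was not a candidate at step $u+1$. Therefore $\gamma=\sum_{v=1}^u\varepsilon_v\gamma_v$ for some $\varepsilon_v\in\{0,\pm1\}$. We prove (8) for $\omega=\sum_{v=1}^u\varepsilon_v\omega_v$.

Define three ways of choosing items on $P_v$:

- Version $0$ follows $y^*$.
- Version $+1$ follows $y^*$, except that it follows $y^v$ at $i_v$.
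- Version $-1$ follows $y^v$, except that it follows $y^*$ at $i_v$.

By Proposition 3.1, replacing $y^*$ on $P_v$ by version $\eta$ changes the cost by at most $\eta\gamma_v+t$, and changes the weight by at least $\eta\omega_v-\tau_v$. Define versions on $P$ in the same way from $(y,i)$. There, version $\eta$ changes the cost by at most $\eta\gamma+t$. It changes the weight by exactly $\Delta$ if $\eta=1$, and by at least $-\Delta-d(y)$ if $\eta=-1$.

For $\eta=\pm1$, consider the selection that uses version $\eta$ on $P$, version $-\eta\varepsilon_v$ on $P_v$ for $v\le u$, and $y^*$ elsewhere. The terms in $\gamma$ and $\gamma_v$ cancel, so its cost is at most

$$c(y^*)+(u+1)t\le\kappa+(s+2)t<c_0.$$

This selection need not belong to $Z$, but (6) applies to it. Its weight is therefore less than $b=a(y^*)+\tau_0$. For $\eta=1$ and $\eta=-1$, respectively, we obtain

$$\Delta-\omega-u\tau_u<\tau_0,\qquad -\Delta-d(y)+\omega-u\tau_u<\tau_0.$$

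Since $\tau_0\le\tau_u=\tau(y)\le d(y)$ and $u\le s$, these inequalities imply (8). □

Define the *level* of a nonzero integer $w$ to be $\lfloor\log_B|w|\rfloor$. Although $\Omega_{n+1}$ may be large, its elements occupy few levels.

**PROPOSITION 3.3.** *For any list of $\nu\le s$ weight differences, the nonzero elements of $\Omega_{n+1}$ occupy fewer than $4s$ levels, each of which is at most $L-1$.*

*Proof.* Every element has absolute value at most $s(n+1)A<B^L$. Suppose that $4s$ levels are occupied. Taking every other one, we find positive elements $w_1,\dots,w_{2s}$ with $w_{k+1}>Bw_k$. The $B^{2s}$ sums $\sum_k z_kw_k$, with $z_k\in\{0,\dots,B-1\}$, are then distinct. Each is an integer combination of $\omega_1,\dots,\omega_\nu$ with coefficients of absolute value at most $2s(B-1)(n+1)$. By (1), there are at most $(4sB(n+1))^s<B^{2s}$ such combinations, a contradiction. □

## 4. Determining the weight on the unreserved parts.

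The weight of a selection has too many digits to be measured in full. We will instead determine it up to a small fraction of the deficit, even though the size of the deficit is not known in advance.

**PROPOSITION 4.1.** *In the setting of Proposition* 3.2, *let $G$ be the union of the unreserved parts. We can adaptively choose $O(\lambda^2)$ catalog functions, and measure each of them on every block contained in $G$, so that any $y,y'\in Y$ that remain in the cell satisfy*

$$|a(y,G)-a(y',G)|\le\frac{\max\{d(y),d(y')\}}{2m}.\tag{9}$$

*Proof.* Keep $Y$, $y^*$, and the numbers $\omega_u$ and $\tau_u$ fixed during these measurements. Call a level *critical* if it is the level of some $\tau_u$ or of a nonzero element of $\Omega_{n+1}$. By Proposition 3.3, there are at most $5s$ critical levels, and each is at most $L-1$.

We treat every critical level $p$ in turn. Let $e$ be the next larger critical level, or let $e=L$ if there is none. Then

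$$w\in\Omega_{n+1}\cup\{\tau_0,\dots,\tau_\nu\},\quad |w|<B^e\ \Longrightarrow\ |w|<B^{p+1}.\tag{10}$$

Let $\psi$, $\varphi$, and $r_h$ be the functions of §2 for the list $\omega_1,\dots,\omega_\nu$ and this $e$. Put

$$Y_p=\{y\in Y:\ d(y)<B^{e-1}\}.$$

*Step 1. Residual weights.* Let $y\in Y_p$. For $i\in G$, let $\omega^{(i)}\in\Omega_1$ be given by (8), and put $\xi_i=a(y_i)-a(y_i^*)-\omega^{(i)}$. Since $\tau(y)\le d(y)$, (10) gives $\tau(y)<B^{p+1}$. Hence

$$|\xi_i|\le(s+2)B^{e-1},\qquad \xi_i\le(s+2)B^{p+1}.$$

By the first inequality, $y_i$ and $y_i^*$ lie in the same tree. Consider

$$\theta_i\equiv\omega^{(i)}-\big(\psi(y_i)-\psi(y_i^*)\big)=\varphi(y_i)-\varphi(y_i^*)-\xi_i.$$

By (2), we have $\theta_i\in\Omega_{n+1}$ and $|\theta_i|\le(n+1)(s+2)B^{e-1}<B^e$. Thus $|\theta_i|<B^{p+1}$ by (10), and so

$$\varphi(y_i)-\varphi(y_i^*)\le(s+3)B^{p+1}\qquad\forall\,i\in G.\tag{11}$$

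Next, $\sum_{i\in G}\omega^{(i)}$ belongs to $\Omega_{n+1}$ and equals $a(y,G)-a(y^*,G)-\sum_{i\in G}\xi_i$. By Proposition 3.1, its absolute value is at most $(1+m(s+2))B^{e-1}<B^e$. By (10), it is less than $B^{p+1}$. Consequently,

$$\Big|\big(a(y,G)-a(y^*,G)\big)-\big(\varphi(y,G)-\varphi(y^*,G)\big)\Big|=\Big|\sum_{i\in G}(\omega^{(i)}-\theta_i)\Big|\le(m+1)B^{p+1}.\tag{12}$$

*Step 2. Rank measurements.* Let $y\in Y_p$ and $p+2\le h\le L$. The right-hand side of (11) is less than $B^h$. Therefore $r_h(y_i)\le r_h(y_i^*)$ for every $i\in G$, so that changes of rank cannot cancel in a sum.

If $r_h(y,G)=r_h(y^*,G)$, then the ranks agree in every group of $G$. All gaps between $\varphi(y_i)$ and $\varphi(y_i^*)$, $i\in G$, are then shorter than $B^h$, and there are at most $n$ of them. By (12),

$$|a(y,G)-a(y^*,G)|\le nB^h+(m+1)B^{p+1}\le(n+1)B^h.\tag{13}$$

If $r_h(y,G)\ne r_h(y^*,G)$, then $\varphi(y_i^*)-\varphi(y_i)\ge B^h$ for some $i\in G$. Proposition 3.1, (11), and (12) give

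$$d(y)>a(y^*,G)-a(y,G)\ge B^h-\big(m(s+4)+1\big)B^{p+1}\ge B^{h-1}.\tag{14}$$

Measuring $r_h$ on the blocks in $G$ tells us which case holds for all selections that remain in the cell. Call $h$ *high* in the first case and *low* in the second. By convention, $p+1$ is low and $L+1$ is high. Bisection uses $O(\log L)$ rank functions to find an integer $h(p)\in\{p+2,\dots,L+1\}$ such that $h(p)$ is high and $h(p)-1$ is low. This requires no monotonicity, since we simply maintain a low left endpoint and a high right endpoint. We then measure $g_{h(p)}$ on the blocks in $G$.

Over all critical levels, we have used $O(s\log L)=O(\lambda^2)$ functions.

*Step 3. Verification of* (9). Let $y,y'\in Y$ remain in the cell, with $d(y')\le d(y)$. Let $\ell\le L-2$ be the level of $d(y)$, and let $p$ be the largest critical level that does not exceed $\ell+1$. It exists because $\tau_0\le d(y)$. The corresponding $e$ is at least $\ell+2$, and so $y,y'\in Y_p$. Put $h=h(p)$.

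Since $h$ is high, (13) holds for both $y$ and $y'$. (If $h=L+1$, its conclusion follows directly from Proposition 3.1.) Proposition 2.3 then yields

$$|a(y,G)-a(y',G)|\le mB^{h-4}.$$

If $h=p+2$, then $d(y)\ge B^\ell\ge B^{p-1}=B^{h-3}$. Otherwise, $h-1$ was found to be low by measurement, and (14) gives $d(y)\ge B^{h-2}$. In both cases,

$$mB^{h-4}\le m\,d(y)/B\le d(y)/(2m).$$

This proves (9). □

*Example 4.1.* Let all weights be positive, and consider a GUB cover inequality $\sum_{j\in K}x_j\ge1$. Take a record of length zero, $\kappa=t=0$, and $M$ as the only block and the only part. The cheap selections are those that avoid $K$, and $y^*$ takes a heaviest item from each GUB set outside $K$. All the cost differences in Proposition 3.2 are zero. Hence nothing is reserved, $\varphi=a$, and there is only one critical level. The bisection locates, up to a polynomial factor, the scale of the deficit of a cheap selection. For a lifted inequality, a cheap selection may gain weight in one group and lose it in another, so that ranks based on $a$ could cancel. Subtracting $\psi$ removes this cancellation.

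## 5. Certificates of polylogarithmic depth.

We now raise the minimum cost in the cell to $c_0$ in a sequence of rounds. Initially, $M$ is the only block. Whenever a block is split, every function that has been measured on it is measured on both pieces. The record therefore continues to respect the partition. A measurement that is already in the record is never repeated.

**PROPOSITION 5.1.** *Suppose that the record respects the current partition, and that its cell is nonempty and has minimum cost $\kappa<c_0$. There is an adaptive round of measurements after which, for all admissible outcomes, the record respects the new partition and every selection in the cell costs at least*

$$\kappa+\frac{c_0-\kappa}{s+2}.$$

*The round splits at most $s\lceil\log_2m\rceil$ blocks. For each $i\in M$, it introduces $O(\lambda^2)$ new functions on blocks that contain $i$.*

*Proof.* Put $t=\lceil(c_0-\kappa)/(s+2)\rceil-1$, and keep $\kappa$ and $t$ fixed during the round. As the cell shrinks, (7) remains true. It suffices to make the set $Y$ of cheap selections in the current cell empty. We end the round if this has happened at the start of any of the steps below.

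We maintain a family of at most $s$ disjoint *active* intervals, each a union of blocks. Initially, $M$ is the only one. Perform the following stage $\lceil\log_2m\rceil$ times.

1. Divide each active interval that is not a singleton into two halves, as equal as possible, splitting a block if necessary. The halves and the active singletons are the parts.
2. Apply Propositions 3.2 and 4.1 to these parts and the current cell. The reserved parts become the active intervals.

Each stage splits at most $s$ blocks. After the last stage, all active intervals are singletons. Measure the index function on each of them, so that all selections in the cell agree there.

The sets $G$ produced by the stages are disjoint, and together with the remaining singletons they cover $M$. At most $m$ of them are nonempty. Inequality (9) remains true as the cell shrinks. Summing it over these sets gives

$$|d(y)-d(y')|\le\tfrac12\max\{d(y),d(y')\}\qquad\forall\,y,y'\in Y.$$

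Hence, if $\delta\ge1$ is the least deficit in $Y$, all deficits in $Y$ lie in $[\delta,2\delta]$.

Let $\sigma$ be the class of the record, and put $E=\max\{\delta,2^\sigma\}$. For all $w\in J_\sigma$ and $y\in Y$,

$$E\le2^\sigma-1+\delta\le w-a(y)\le2^{\sigma+1}+2\delta\le4E.\tag{15}$$

Choose $h$ with $B^{h-1}\le4E<B^h$. Since $E\le A$, we have $1\le h\le L$. Measure $g_h$ on every block and on $M$.

The outcome on $M$ is admissible. It is therefore congruent to an integer $v$ with $|v-B^{4-h}w|\le m$ for some $w\in J_\sigma$. If some $y\in Y$ remained in the cell, then $v-g_h(y)$ would be a multiple of $q$. However, this integer is within $2m$ of $B^{4-h}(w-a(y))$, which lies in $[B^3/4,B^4]$ by (15). Hence $0<v-g_h(y)<q$, a contradiction. No cheap selection remains.

Finally, each $i\in M$ belongs to exactly one of the sets $G$ or to one of the remaining singletons. Together with the last digit function, this accounts for $O(\lambda^2)$ new functions on blocks that contain $i$. □

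*Proof of Theorem* 1.1. Apply Proposition 5.1 until the cell is empty or has minimum cost at least $c_0$. The integer $c_0-\kappa$ is initially at most $2mC$, and each round multiplies it by at most $1-1/(s+2)$. Hence there are $O(\lambda^2)$ rounds.

These rounds make $O(\lambda^4)$ splits, so $O(\lambda^4)$ different blocks occur during the whole process. On each of these blocks, $O(\lambda^4)$ functions are measured, including those inherited when the block was created. Each round makes at most one further measurement, on $M$. Thus every valid $C$-bounded inequality has a certificate of depth $D=O(\lambda^8)$, where the implied constant is absolute.

Let $Q_C$ be the set $Q$ of §2 for this $D$. Its definition does not involve $c$. Propositions 2.1 and 2.2 give (i), (ii), and the bound $2^{O(D\lambda^2)}=2^{O(\lambda^{10})}$. □

## 6. Lifted facets from minimal GUB covers.

Suppose, as in [17], that all weights are positive and GUBKP is full-dimensional. Choose in each GUB set a heaviest item, its *key*. A *GUB cover* is a union $K$ of GUB sets such that the keys outside $K$ have total weight less than $b$. Let $\overline K=N-K$, and let $\overline K_+$ be the set of keys in $\overline K$. The sequential and simultaneous liftings of a minimal GUB cover in [17] have the form

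$$\sum_{j\in K}x_j+\sum_{j\in\overline K}\pi_jx_j\ge1+\sum_{j\in\overline K_+}\pi_j.\tag{16}$$

**COROLLARY 6.1.** *Under these assumptions, every facet* (16) *whose coefficients have common denominator $k$ is valid for $Q_{km}$. In particular, the relaxation $Q_m$, of size $2^{O(\log^{10}(2n))}$, implies all the sequentially lifted facets of* [17], *for all minimal GUB covers and all lifting orders.*

*Proof.* We recall the coefficient bounds of [17, §4.1]. Let $N_i$ be outside $K$, let $t$ be its key, and let $j$ be any other item of $N_i$. Take the key of every other GUB set, and take from $N_i$ either nothing or $j$. These points are feasible by full dimensionality. Substituting them into (16) gives $\pi_t\le m-1$ and $\pi_t-\pi_j\le m-1$.

The facet (16) differs from the GUB constraint of $N_i$ and from $x_j\ge0$. Hence it contains a feasible point that uses no item of $N_i$, and one that uses $j$. Switching either point to $t$ preserves feasibility, so $\pi_t\ge0$ and $\pi_t\ge\pi_j$.

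All coefficients therefore have absolute value at most $m$, and $k$ times (16) is $km$-bounded. The coefficients generated by [17, Prop. 3.2] are differences of integers, so for these we may take $k=1$. □

In a 0-1 program with several rows, we may impose the system separately for each row, together with any family of disjoint GUB constraints. The resulting relaxation implies all valid $C$-bounded inequalities of these single-row sets, and its size grows linearly with the number of rows.

The next two results need neither positive weights nor full dimensionality. The first is immediate from Theorem 1.1.

**COROLLARY 6.2.** *For every $c\in\mathbb Z^n$ with $\|c\|_\infty\le C$, the minimum of $cx$ over $Q_C$ equals the optimal value of GKP. If GUBKP can be described by $C$-bounded inequalities, however numerous, then $Q_C=$ GUBKP, and so GUBKP has an extended formulation of size $2^{O(\log^{10}(2nC))}$.*

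Thus a family of such polytopes can require extended formulations of size $2^{n^{\Omega(1)}}$ only if every integer description of it has coefficients of magnitude $2^{n^{\Omega(1)}}$. Inequalities with large nonnegative coefficients are still implied approximately.

**COROLLARY 6.3.** *Let $0<\varepsilon<1$ and $C=\lceil m/\varepsilon\rceil$. For every real $c\ge0$,*

$$\min\{cx:x\in Q_C\}\ge(1-\varepsilon)\min\{cx:x\in X\}.$$

*Proof.* Since $Q_C\subseteq\mathbb R_+^n$, we may assume that the minimum over $X$ is positive, and scale $c$ so that it equals $C$. Put $c_j'=\min\{\lfloor c_j\rfloor,C\}$. A feasible solution either uses an item with $c'_j=C$, or loses at most $m$ in the rounding. Hence $c'x\ge C-m$ is valid and $C$-bounded. On $Q_C$, we obtain $cx\ge c'x\ge C-m\ge(1-\varepsilon)C$. □

## 7. The ordinary knapsack polytope and the case of two constraints.

Now let all GUB sets be singletons. For the covering form, Corollary 6.3 gives a cost-independent relaxation with integrality gap at most $1/(1-\varepsilon)$ and size $2^{O(\log^{10}(2n/\varepsilon))}$. The relaxation of [3] is smaller, but its guarantee is $2+\varepsilon$. The packing form is analogous.

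**COROLLARY 7.1.** *Let $X=\{x\in\{0,1\}^n:wx\le W\}$, with integers $0\le w_j\le W$. Let $0<\varepsilon<1$ and $C=\lceil n/\varepsilon\rceil$. For every real $p\ge0$,*

$$\max\{px:x\in Q_C\}\le(1+\varepsilon)\max\{px:x\in X\}.$$

*Proof.* Apply Theorem 1.1 with $(a,b)=(-w,-W)$. For $p\ne0$, scale $p$ so that its maximum over $X$ is $C$. Each single item is feasible, so $\lceil p_j\rceil\le C$. The valid inequality $\sum_j\lceil p_j\rceil x_j\le C+n$ therefore holds on $Q_C$. □

Bienstock's [5] relaxation for this case has size $n^{O(1/\varepsilon)}$. That bound is better for fixed $\varepsilon$, whereas ours remains quasi-polynomial when $1/\varepsilon$ is polynomial in $n$.

*Remark 7.1.* Theorem 1.1 fails for two knapsack constraints, even when $C=2$. This follows from known lower bounds by an aggregation of equations similar to that in [14]. Take binary variables $x_i$, $1\le i\le k$, and $u_{ij},v_{ij}$, $i<j$, so that $n=k^2$. The equations

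$$x_i+x_j-2u_{ij}-v_{ij}=0\qquad(i<j)$$

have exactly one binary solution for each binary $x$, and in it $u_{ij}=x_ix_j$. Each left-hand side lies between $-3$ and $2$. Multiplying the equations by distinct powers of $4$ and adding them therefore gives one equivalent equation, that is, two knapsack constraints.

For each $S\subseteq\{1,\dots,k\}$, the $2$-bounded inequality

$$-\sum_{i\in S}x_i+2\sum_{i,j\in S,\ i<j}u_{ij}\ge-1$$

is valid, and its slack at the solution whose $x$-part has support $T$ is $(1-|S\cap T|)^2$. This slack matrix has nonnegative rank $2^{\Omega(k)}$ [12]. Any linear system whose projection contains the solutions and satisfies these inequalities has at least as many inequalities as this rank, less one [7], [19]. Hence size $2^{\Omega(\sqrt n)}$ is necessary. The step of our proof that fails is (6): with two constraints, a selection that is too cheap can be infeasible in either direction.
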